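# Privacy-preserving Learning on Feature Blocks without Dividing the Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

A data owner who trains one private model on each block of features usually divides the privacy budget among the blocks by importance. We ask whether this division is necessary under pure $\epsilon$-differential privacy, and show that it is not. Rank the blocks, and let $M_k$ be the number of features in the first $k$ of them. For norm-bounded logistic regression on $n$ records, one private algorithm gives every block $k$ excess risk $O(M_k/(n\epsilon))$, however many blocks are ranked below it. Every private learner is dominated, up to an absolute constant, by this guarantee for some ranking, whereas the best division of the budget can lose a factor logarithmic in the dimension. The same method releases the $j$th of $d$ counts with error $O((j+\log n)/\epsilon)$, for all $j$ at once and in expected linear time. No data-independent noise can do this. We also determine, up to constants, which error profiles are achievable for counts at every sample size.

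## 1 Introduction

A large hospital that shares predictive models with smaller ones must protect its patients, and it often knows that some measurements matter more than others. Guo et al. (2018) use this knowledge by splitting the features into $K$ blocks and training a private logistic regression on each. Important blocks receive less noise, and the recipient combines the block models by stacking.

Their design treats the privacy budget as a quantity to be shared out, so that what one block spends is lost to the others. This looks unavoidable. All blocks describe the same patients, their features can vary independently, and pure privacy losses add under composition. We ask: **which combinations of block accuracies can a private algorithm deliver, and does dividing the budget reach them?**

Let the blocks have sizes $d_1,\dots,d_K$, and let $\alpha_1\le\dots\le\alpha_K$ be small target excess risks. Up to absolute constants, the answer is:

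$$
\text{dividing the budget needs } n\epsilon\gtrsim\sum_k\frac{d_k}{\alpha_k},
\qquad
\text{the optimum needs } n\epsilon\gtrsim\max_k\frac{d_1+\dots+d_k}{\alpha_k}.
$$

For example, if block sizes double, each block can be as accurate, up to a constant, as if it had the whole budget. Our contributions are the following.

- We prove a composition theorem under which any number of suitable mechanisms of geometrically growing dimension share one budget with only a constant loss (Theorem 2).
- We determine the optimal trade-off among block models (Theorems 4 and 6). A version of objective perturbation attains it, up to an additive logarithm in the dimension, with at most nine convex solves per block on average (Theorem 3).
- We characterize the achievable errors for counts (Theorem 7). At polynomial sample sizes, our algorithm improves on every data-independent noise distribution by a factor $\Omega(\log d)$ on some count (Corollary 8).

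Earlier work is reviewed in Section 2. Section 3 develops the algorithms, Section 4 shows that they are optimal, and Section 5 concludes. Proofs are in the appendices.

**Notation.** Throughout, $0<\epsilon\le1$ and $\Lambda=\log(1+n\epsilon)$, and $c,C$ are positive absolute constants. The superscript $(k)$ refers to block $k$. We write $M_k=d_1+\dots+d_k$ and $d=M_K$. A dataset $D$ is a multiset, and $D\pm z$ adds or removes a record. We write $\mathbb E[Y;\Omega]$ for $\mathbb E[Y1_\Omega]$.

## 2 Related Works

**1. Differential Privacy.** We use the pure notion.

**Definition 1** (Dwork et al. 2006). *An algorithm $\mathcal A$ is $\epsilon$-private if $\Pr[\mathcal A(D)\in E]\le e^\epsilon\Pr[\mathcal A(D')\in E]$ for every event $E$ and all datasets $D,D'$ of size $n$ that differ by replacing one record.*

**2. Private Logistic Regression with Feature Splitting.** Objective perturbation is due to Chaudhuri, Monteleoni, and Sarwate (2011), and its Gaussian form to Kifer, Smith, and Thakurta (2012). The optimal rate for a single convex Lipschitz empirical problem is $d/(n\epsilon)$ (Bassily, Smith, and Thakurta 2014). Guo et al. (2018) scale block $k$ to norm $q^{(k)}$, where $\sum_kq^{(k)}=1$. This amounts to giving it the budget $q^{(k)}\epsilon$.

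We scale every block to norm one. A record $z$ consists of vectors $\mathbf z^{(k)}=y\mathbf x^{(k)}\in\mathbb R^{d_k}$, with label $y=\pm1$ and $\|\mathbf x^{(k)}\|_2\le1$. Let $\ell(a)=\log(1+e^{-a})$ and $L_k(\mathbf w)=\mathbb E_{z\sim P}\,\ell(\mathbf w^\top\mathbf z^{(k)})$. A *learner* receives $n$ i.i.d. records from $P$ and returns predictors $\bar{\mathbf w}^{(k)}$ in the unit balls. Its risk on block $k$ is

$$
\alpha_k=\sup_P\ \mathbb E\Big[L_k(\bar{\mathbf w}^{(k)})-\min_{\|\mathbf w\|\le1}L_k(\mathbf w)\Big].
$$

**3. Many Tasks and Unequal Accuracy.** Bun, Nissim, and Stemmer (2016) study private learning of many concepts on shared features. For $d$ equally important counts, the optimal error is of order $d/\epsilon$ (Hardt and Talwar 2010; Steinke and Ullman 2016). Weighted counts are covered, up to polylogarithmic factors, by the geometric mechanisms of Hardt and Talwar (2010) and Bhaskara et al. (2012), which add data-independent noise. Aumüller et al. (2023) and Dagan et al. (2024) treat unequal coordinates under relaxed privacy notions. We know of no earlier constant-factor description of the achievable accuracies under pure privacy at finite $n$.

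**4. Envelopes and Second-order Stability.** The closest techniques come from query release. Fitzsimons (2026) obtains pure privacy by maximizing a likelihood over other datasets with a distance penalty, and analyzes near and far datasets separately. Zou (2026) bounds second derivatives of the log-likelihood and perturbs the input histogram sparsely. Our construction has counterparts of both ideas. With second-order parameter $\kappa$ and record universe $\mathcal X$, their analyses spend a budget of order $\sqrt{\kappa\log|\mathcal X|}$. A group of $m$ features in our problem has $\kappa\asymp\epsilon^2/m$ and $\log|\mathcal X|\gtrsim m$, so each group would again cost order $\epsilon$.

We avoid the universe by correcting the likelihood only for records that are present. Restricting attention to deletions follows Cummings and Durfee (2020) and Linder et al. (2025). Per-record losses of objective perturbation were studied by Redberg and Wang (2021). Our ladders are a density version of the nested constructions of Zhang et al. (2015) and Asi and Duchi (2020).

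## 3 The Proposed Approach

Section 3.1 quantifies the cost of dividing the budget. Section 3.2 gives a replacement for that step, and Section 3.3 applies it to feature blocks.

### 3.1 First Attempt: Dividing the Budget

**Proposition 1.** *Suppose that block $k$ is trained by an $\epsilon_k$-private learner, where $\sum_k\epsilon_k\le\epsilon$. Then $\alpha_k\ge\frac1{64}\min\{1,d_k/(n\epsilon_k)\}$ for every $k$. In particular, some block has*

$$
\alpha_k\ge\frac1{64}\min\Big\{1,\frac{HM_k}{n\epsilon}\Big\},\qquad H=\sum_{i=1}^K\frac{d_i}{M_i}.
$$

For equal blocks $H\ge\log K$, and for doubling blocks $H\ge K/2$. We aim to remove this factor.

**Overview of the method.** Privacy allows datasets at distance $s$ a log-likelihood ratio of $\epsilon s$. A mechanism for $m$ features needs a constant share of this allowance only when $s$ is near $m/\epsilon$. At shorter distances, Gaussian noise needs about $\epsilon^2s^2/m$. At longer ones, enlarging the noise costs about $m\log(\epsilon s/m)$. Summed over geometrically growing $m$, these costs total $O(\epsilon s)$.

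The obstacle is a record aligned with the noise, whose privacy loss is of order $\epsilon$ for every $m$. Such a record always exists in the universe, but it is rarely in the dataset. We therefore cancel its excess influence when it is present.

### 3.2 Building Block: Composition of Tiers

**Definition 2.** *A* ladder *is a sequence of functions $f_s(u|D)\ge0$, $s=0,1,\dots$, defined for all finite datasets, such that $f_s(u|D)\le f_{s+1}(u|D')$ whenever $D'=D\pm z$.*

Products and minima of ladders are ladders. Fix $\gamma=\epsilon/640$ and a parameter $\nu\ge1$. To a size $m$ we attach

$$
t=\frac m\gamma,\qquad \kappa=\frac m{t^2},\qquad \rho=\Big\lceil t\sqrt{\log(\nu m)/m}\Big\rceil .
$$

For probability densities $g(\cdot|D)$ that are positive on a fixed set, the leave-one-out privacy loss of $z\in D$ is

$$
\xi_z(u|D)=\log g(u|D-z)-\log g(u|D).
$$

For an integer $r\ge1$, call $z$ *exposed* if $|\xi_z|>4\kappa r$. Copies of a record are counted separately.

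**Definition 3.** *The family $g$ is a* tier of size $m$ *if the following hold.*

- **(T1)** *$|\xi_z(u|D+z')-\xi_z(u|D)|\le\kappa$ for all $u$, $D$, $z\in D$ and $z'$.*
- **(T2)** *For $|D|=n$ and all integers $\rho\le r\le2t$,*
$$\frac1r\sum_{z\in D}\mathbb E_{g(\cdot|D)}\big[e^{2r(|\xi_z|-4\kappa r)};\ z\text{ exposed}\big]\le\frac1m .$$
- **(T3)** *There are a ladder $h_s\ge g$ and probability densities $g_s(\cdot|D)$ such that $h_s\le(2s/t)^{2m}g_s$ for $s>t$.*

Let $T_r(a)=\operatorname{sign}(a)(|a|-4\kappa r)_+$. We define a corrected likelihood and its capped version:

$$
G_r(u|D)=g(u|D)\exp\Big(\sum_{z\in D}T_r(\xi_z)\Big)\,1\{\text{at most $r$ records are exposed}\},
$$

$$
f_s=\min\big\{e^{5\kappa(2\rho s+s^2)}G_{\rho+s},\ h_s\big\}. \tag{1}
$$

A subscript $m$ indicates the tier when several are present. Let $m_0$ be the least integer with $m_0\ge16$ and $m_0\ge4\log(\nu m_0)$, so that $m_0\le C(1+\log\nu)$.

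**Theorem 2.** *Take finitely many tiers with distinct sizes in $\{m_0,2m_0,4m_0,\dots\}$. Drawing their outputs $(u_m)$ jointly, with density proportional to*

$$
F(u|D)=\sum_{s\ge0}e^{-\epsilon s/4}\prod_m f_{m,s}(u_m|D), \tag{2}
$$

*is $\epsilon$-private. Moreover, fix $D$ of size $n$, one tier, and a function $\psi\ge0$ of that tier's output. If $(\mathbb E_g\psi^2)^{1/2}\le At$, and $\mathbb E_{g_s}\psi\le As$ for all $s>t$, then the joint draw has $\mathbb E\psi\le10At$.*

The bound does not depend on the number of tiers.

### 3.3 Proposed PLR-Rank Approach

**Forming tiers.** Number the blocks in any public order of importance. Assign block $k$ to the least $m\in\{m_0,2m_0,\dots\}$ with $m\ge M_k$. Tier $m$ then holds at most $m$ features, and the tier of block $k$ has

$$
t\le C(M_k+\log\nu)/\epsilon. \tag{3}
$$

**Base mechanism.** With $R(\mathbf w)=-\sqrt{1-\|\mathbf w\|^2}$, put

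$$
J_k(\mathbf w;D)=\sum_{z\in D}\ell(\mathbf w^\top\mathbf z^{(k)})+2tR(\mathbf w).
$$

For each block in the tier, independently draw $\mathbf b^{(k)}\sim N(0,2t^2I/d_k)$ and minimize $J_k(\mathbf w;D)-\mathbf w^\top\mathbf b^{(k)}$. Let $g$ be the joint density of the minimizers. Let $g_s$ be the same density with noise variance $2(t^2+s^2)/d_k$. If $\varphi_k(a)$ denotes the density of $N(0,2t^2I/d_k)$ at a point of norm $a$, set

$$
h_s=\prod_k\varphi_k\big((\|\nabla J_k\|-s)_+\big)\det(\nabla^2J_k+sI). \tag{4}
$$

By change of variables, $g=h_0$.

**Sampling.** For $s>t$, the proposal $p_s$ is $g_s$. For $s\le t$, it is

$$
p_s=\frac m{m+1}\,g(\cdot|D)+\frac1{(m+1)n}\sum_{z\in D}g\big(\cdot\,|\,D-2(\rho+s)z\big).
$$

The second term gives one random record a negative weight in the objective, which remains strongly convex.

> **Algorithm 1** PLR-Rank: private logistic regression on ranked blocks.
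>
> **Require:** dataset $D$, budget $\epsilon$, ranked blocks.
>
> 1. Set $\nu=1+n\epsilon$ and form the tiers.
> 2. Draw an integer $s\ge0$ with probability proportional to $e^{-\epsilon s/8}$.
> 3. Draw $u_m\sim p_{m,s}$ independently for each tier.
> 4. Accept with probability $\frac12e^{-\epsilon s/8}\prod_m f_{m,s}(u_m|D)/p_{m,s}(u_m)$. On rejection, go to step 2.
> 5. **Return** only the accepted predictors $\bar{\mathbf w}^{(1)},\dots,\bar{\mathbf w}^{(K)}$.

The algorithm also releases the *counts* $S_j=\sum_{z\in D}z_j$ of records $z\in[-1,1]^d$. For this, take blocks of size one, $\ell(a)=-a$ and $R(w)=w^2/2$ on $\mathbb R$, and report $\bar S_j=2t\bar w^{(j)}$.

**Algorithm Analysis.** As usual for objective perturbation, we assume exact arithmetic and exact minimization.

**Theorem 3.** *Algorithm 1 is $\epsilon$-private and makes at most nine trials in expectation.*

*(a) For logistic regression, $\alpha_k\le C(M_k+\Lambda)/(n\epsilon)$ for every $k$. A trial takes one convex solve per block and $O(\sum_k(nd_k^2+d_k^3))$ further operations.*

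*(b) For counts, $\mathbb E|\bar S_j-S_j|\le C(j+\Lambda)/\epsilon$ for every $j$ and every dataset of size $n$. A trial takes $O(nd)$ operations.*

For logistic regression, $\Lambda$ can be removed by using the regularized exponential mechanism (Gopi, Lee, and Liu 2022) as the base. Each record adds curvature to its log-density, which limits how many records can be exposed. We make no running-time claim for this variant.

**Theorem 4.** *For every ranking of the blocks, there is an $\epsilon$-private learner with $\alpha_k\le C\min\{1,M_k/(n\epsilon)\}$ for every $k$.*

The proof allows features to be repeated across blocks. Taking the first $1,2,4,\dots$ features as blocks gives a guarantee for a source that does not know how many features its recipients can measure.

**Corollary 5.** *Suppose that $\|\mathbf x\|\le1$. One $\epsilon$-private release contains, for every $p\le d$, a predictor on at most the first $2p$ features whose expected risk is at most $Cp/(n\epsilon)$ above that of the best predictor of norm at most one on the first $p$ features.*

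## 4 Optimality

### 4.1 Logistic Regression

**Theorem 6.** *For every $\epsilon$-private learner, there is a ranking of the blocks under which $\alpha_k\ge\frac1{64}\min\{1,M_k/(n\epsilon)\}$ for every $k$.*

This follows from a standard packing argument, applied to each prefix of the ranking. Theorem 4 shows that all these packing bounds can be met at once. Up to constants, feature importance therefore matters only through the choice of a ranking.

### 4.2 Counts

Counts have no curvature, and a dependence on $\Lambda$ is necessary. Call $(a_1,\dots,a_d)$ *achievable* if some $\epsilon$-private algorithm has $\mathbb E|\bar S_j-S_j|\le a_j$ for all $j$ and all datasets of size $n$.

**Theorem 7.** *For $0<a_1\le\dots\le a_d\le n/200$, let*

$$
\Phi=\max_{j\le d}\frac j{a_j}+\sum_{j\le\min\{d,\Lambda\}}\frac1{a_j}.
$$

*If $\Phi\le c\epsilon$, the profile is achievable. If it is achievable, then $\Phi\le C\epsilon$.*

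Thus budgets add only over the $\log(1+n\epsilon)$ most accurate counts. For example, when $d\ge\Lambda\ge2$, the best profile proportional to $j$ in this range is $\Theta(j\log\Lambda/\epsilon)$.

**Corollary 8.** *If adding a data-independent random vector $\mathbf Y$ to the counts is $\epsilon$-private, then $\sum_j1/\mathbb E|Y_j|\le C\epsilon$.*

Since $\sum_{j\le d}1/(j+\Lambda)\ge\log(d/(1+\Lambda))$, any such noise exceeds the bound of Theorem 3(b), on some count, by a factor $c\log(d/(1+\Lambda))$. This covers Laplace noise with arbitrary scales and all $K$-norm noise. When $n$ is polynomial in $d$, the factor is $\Omega(\log d)$.

## 5 Conclusion and Future Works

Under pure privacy, a feature block needs to pay only for itself and the blocks ranked above it. This rule is optimal for norm-bounded logistic regression. It also describes counts, once the first $\Lambda$ of them have been charged additively.

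The constants in our proofs are large, so we claim no practical gain at moderate dimensions. The logistic lower bounds use the norm constraint on the predictors, and our guarantees concern the block models before stacking. Better constants, an efficient version of Theorem 4, and the trade-off for unconstrained predictors are left open.

## Appendix A: Proof of Theorem 2

For $m=2^im_0$ we have $\log(\nu m)\le(1+i)m_0/4$. Hence

$$
\rho\ge1/\gamma,\qquad \kappa\rho^2\ge\log(\nu m),\qquad \rho/t\le\sqrt{(1+i)2^{-i}}\le1. \tag{5}
$$

**Step 1: $f_s$ is a ladder.** Let $D'=D\pm z$, and suppose that $G_r(u|D)>0$. By (T1), a common record that is unexposed for $(r,D)$ is unexposed for $(r+1,D')$. So at most $r+1$ records are exposed for $(r+1,D')$.

The correction of each exposed common record changes by at most $5\kappa$, of which $\kappa$ comes from its loss and $4\kappa$ from the threshold. There are at most $r$ such records.

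For the differing record, we use $|a-T_r(a)|\le4\kappa r$ and the definition of $\xi_z$:

$$
\begin{aligned}
D'=D-z:&\quad \log g(u|D)+T_r(\xi_z(u|D))\le\log g(u|D')+4\kappa r,\\
D'=D+z:&\quad \log g(u|D)\le\log g(u|D')+T_{r+1}(\xi_z(u|D'))+4\kappa(r+1).
\end{aligned}
$$

In both cases,

$$
\log\frac{G_r(u|D)}{G_{r+1}(u|D')}\le\kappa(9r+4)\le5\kappa\big((r+1)^2-r^2\big).
$$

So both terms in (1) are ladders, and hence so is $f_s$.

**Step 2: the mass of one tier.** Let $|D|=n$ and $\rho\le r\le2t$. Let $\Omega$ be the event that at most $r$ records are exposed, and put $X=\sum_z|T_r(\xi_z)|$. By (T2) and Markov's inequality, $\Pr_g(\Omega)\ge1-1/m$.

On $\Omega$, pad the nonzero terms of $X$ with zeros to obtain $r$ terms. Convexity of the exponential gives

$$
e^{2X}\le1+\frac1r\sum_{z\text{ exposed}}e^{2r(|\xi_z|-4\kappa r)}. \tag{6}
$$

Thus $\mathbb E_g[e^{2X};\Omega]\le\Pr_g(\Omega)+1/m$. Now $e^{-X}1_\Omega\le G_r/g\le e^X1_\Omega$ and $e^{-X}\ge2-e^{2X}$, so

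$$
\mathbb E_g(G_r/g)^2\le1+\frac1m,\qquad \int\min\{G_r,g\}\ge1-\frac2m. \tag{7}
$$

Define $\phi_m(s)=10\kappa\rho s+5\kappa s^2$ for $s\le t$, and $\phi_m(s)=2m\log(2s/t)$ for $s>t$. We apply (7) and Cauchy–Schwarz when $s\le t$, and (T3) when $s>t$, to get

$$
\int f_s\le\Big(1+\frac1m\Big)e^{\phi_m(s)},\qquad
\int\psi f_s\le\Big(1+\frac1m\Big)e^{\phi_m(s)}A(t+s). \tag{8}
$$

The second bound concerns the tier on which $\psi$ is defined.

**Step 3: summing over tiers.** Put $x=\gamma s$, so that $s\le t$ exactly when $m\ge x$. There are three contributions to $\sum_m\phi_m(s)$.

- By (5), the linear terms total at most $10x\sum_{i\ge0}\sqrt{(1+i)2^{-i}}\le60x$.
- The quadratic terms total $5x^2\sum_{m\ge x}1/m\le10x$.
- Since $\log y\le\sqrt y$, the tiers with $m<x$ total at most $2\sqrt{2x}\sum_{m<x}\sqrt m\le10x$.

Their sum is at most $80\gamma s=\epsilon s/8$. Also $\sum_m1/m\le1/8$, so

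$$
\prod_m\Big(1+\frac1m\Big)e^{\phi_m(s)}\le2e^{\epsilon s/8}. \tag{9}
$$

**Step 4: accuracy.** Let $Z=\int F$, which is finite by (8) and (9). For $s\le1/\gamma$, every tier has $s\le t$ and $f_s\ge\min\{G_{\rho+s},g\}$. By (7), $\prod_m\int f_{m,s}\ge3/4$ for these $s$. Therefore

$$
Z\ge\frac34\sum_{0\le s\le1/\gamma}e^{-\epsilon s/4}\ge\frac2\epsilon. \tag{10}
$$

Combining (8)–(10) gives

$$
\mathbb E\psi\le\epsilon A\sum_{s\ge0}e^{-\epsilon s/8}(t+s)\le A(9t+64/\epsilon)\le10At.
$$

**Step 5: privacy.** A replacement is a deletion followed by an insertion. For neighbors $D,D'$, Step 1 gives $\prod_mf_{m,s}(u_m|D)\le\prod_mf_{m,s+2}(u_m|D')$. Hence $F(u|D)\le e^{\epsilon/2}F(u|D')$, and the same holds with $D,D'$ exchanged. Normalizing costs another factor $e^{\epsilon/2}$. ∎

## Appendix B: Proof of Theorem 3

In both applications, $|\ell'|\le1$, $0\le\ell''\le1/4$ and $\nabla^2R\succeq I$. Allow records to have real weights, with total negative weight at most $4t$. Then $\nabla^2J_k\succeq tI$.

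Every linear perturbation of $J_k$ has a unique minimizer. In the logistic case it is interior, because $R$ has infinite slope at the boundary. So $\nabla J_k$ is a diffeomorphism onto $\mathbb R^{d_k}$, and

$$
g=\prod_k\varphi_k(\|\nabla J_k\|)\det\nabla^2J_k
$$

is a probability density for all such weights.

**Condition (T1).** Differentiate $\log g$ once in the weight of $z$ and once in that of $z'$, allowing $z=z'$. The Gaussian factor of block $k$ contributes at most $d_k/(2t^2)$ in absolute value. Its determinant contributes at most

$$
\tfrac1{16}\big(\mathbf z^{(k)\top}(\nabla^2J_k)^{-1}\mathbf z'^{(k)}\big)^2\le\frac1{16t^2}.
$$

The sum over blocks is at most $m/t^2=\kappa$. Integrating over a unit square gives (T1), also for the signed weights above.

**Condition (T2).** Let $\rho\le r\le2t$. Remove or add $2r$ copies of $z$, one at a time. By (T1), the accumulated drift of $\xi_z$ is at most $\kappa(1+\dots+2r)\le3\kappa r^2$. Thus

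$$
g(u|D)\,e^{\pm2r\xi_z}\le e^{3\kappa r^2}g(u|D\mp2rz). \tag{11}
$$

Integrating and using (5), the left side of (T2) is at most

$$
\frac{2n}re^{-5\kappa r^2}\le2n\gamma(\nu m)^{-5}\le\frac1m. \tag{12}
$$

**Condition (T3).** One record changes $\nabla J_k$ and $\nabla^2J_k$ by at most one in norm. So (4) is a ladder, and $h_s\ge g$. For $a\ge0$, Cauchy–Schwarz applied to $a\le(a-s)_++s$ gives

$$
\frac{(a-s)_+^2}{t^2}\ge\frac{a^2}{t^2+s^2}-1.
$$

On ordinary datasets, $\nabla^2J_k\succeq2tI$. For $s>t$ we obtain

$$
\frac{h_s}{g_s}\le\Big[e^{1/4}\sqrt{1+s^2/t^2}\,\Big(1+\frac s{2t}\Big)\Big]^m\le(2s/t)^{2m}.
$$

**Sampling.** Let $s\le t$ and $r=\rho+s$. The argument for (6), applied only to the positive corrections, gives $G_r\le g\,(1+\frac1r\sum_ze^{2r(\xi_z-4\kappa r)})$. By (11) and (12),

$$
G_r\le g(\cdot|D)+\frac1{mn}\sum_{z\in D}g(\cdot|D-2rz)=\Big(1+\frac1m\Big)p_s.
$$

Together with (T3), this gives $f_s\le(1+1/m)e^{\phi_m(s)}p_s$ for every $s$. By (9), the acceptance probability in step 4 is at most one. Accepted outputs have density proportional to (2), so Theorem 2 gives privacy. By (10), a trial succeeds with probability $\frac12(1-e^{-\epsilon/8})Z\ge1/9$.

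Each density needed in step 4 follows from a gradient update and a rank-one determinant update in each block. This gives the operation counts.

**Accuracy.** For counts, let $\psi=|2tw^{(j)}-S_j|$. Under $g$ and $g_s$ this equals $|b^{(j)}|$, so Theorem 2 applies with $A=2$. With (3), this proves (b).

For logistic regression, let

$$
\psi_k(\mathbf w)=\sum_{z\in D}\ell(\mathbf w^\top\mathbf z^{(k)})-\min_{\|\mathbf v\|\le1}\sum_{z\in D}\ell(\mathbf v^\top\mathbf z^{(k)}).
$$

Optimality of the perturbed minimizer gives $\psi_k\le2t+2\|\mathbf b^{(k)}\|$. Theorem 2 applies with $A=6$, so $\mathbb E\psi_k\le60t$. Part (a) now follows from (3) and the next lemma. ∎

**Lemma 9.** *For every learner and every $P$, the expected excess risk on block $k$ is at most $(2\,\mathbb E\psi_k+48d_k)/n$.*

*Proof.* This is a standard offset symmetrization. Drop the block index. Let $\mathbf w^*$ minimize $L$ on the unit ball, and put $\Sigma=\mathbb E\,\mathbf z\mathbf z^\top$. Let $\mathcal E(\mathbf w)=L(\mathbf w)-L(\mathbf w^*)$. Its empirical version satisfies $\mathcal E_n\le\psi/n$.

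Since $\ell''\ge1/6$ on $[-1,1]$, we have $\mathcal E(\mathbf w)\ge Q(\mathbf w-\mathbf w^*)$, where $Q(\mathbf v)=\mathbf v^\top\Sigma\mathbf v/12$. Hence $\mathcal E-2\mathcal E_n\le2(\mathcal E-\mathcal E_n)-Q$.

We use the following contraction inequality (Meir and Zhang 2003). For independent uniform signs $\sigma_i$, 1-Lipschitz maps $\chi_i$, and real functions $B,a_i$,

$$
\mathbb E\sup_\theta\Big[B(\theta)+\sum_i\sigma_i\chi_i(a_i(\theta))\Big]\le\mathbb E\sup_\theta\Big[B(\theta)+\sum_i\sigma_ia_i(\theta)\Big].
$$

Symmetrization followed by contraction gives

$$
\mathbb E\sup_{\mathbf w}(\mathcal E-2\mathcal E_n)\le\mathbb E\sup_{\mathbf v}\Big[\frac4n\sum_i\sigma_i\mathbf z_i^\top\mathbf v-Q(\mathbf v)\Big]=\frac{48\operatorname{rank}\Sigma}n.\qquad∎
$$

## Appendix C: Proof of Theorem 4

Take $\nu=1$ and form the tiers as before. On the product of the unit balls of a tier, let $g\propto e^{-V_D}$, where

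$$
V_D=\sum_{z\in D}v_z+\sum_k\frac{d_k}2\|\mathbf w^{(k)}\|^2,\qquad
v_z=\sum_k\frac{d_k}t\,\ell(\mathbf w^{(k)\top}\mathbf z^{(k)}).
$$

We use two facts about a density proportional to $e^{-V}$ on a convex body in $\mathbb R^p$.

**(F1)** If $\nabla^2V\succeq B\succ0$ for a fixed matrix $B$, and $\nabla v^\top B^{-1}\nabla v\le\sigma^2$ everywhere, then $\mathbb Ee^{\lambda(v-\mathbb Ev)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. In particular, $\operatorname{Var}v\le\sigma^2$. This is concentration for strongly log-concave measures (Bobkov and Ledoux 2000).

**(F2)** If $V$ is convex with minimum zero and $0<\theta\le1$, then $\int e^{-\theta V}\le\theta^{-p}\int e^{-V}$. To see this, contract the body by the factor $\theta$ toward a minimizer and use convexity.

**Condition (T1).** The mixed derivative of $\log g$ in the weights of $z$ and $z'$ is $-\operatorname{Cov}(v_z,v_{z'})$. By (F1) with $B=\bigoplus_kd_kI$, both variances are at most $\sum_kd_k/t^2\le\kappa$.

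**Condition (T2).** Since $\ell''\ge1/6$ on $[-1,1]$, we have $\nabla^2V_D\succeq\bigoplus_kB_k$, where

$$
B_k=d_k\Big(I+\frac1{6t}\sum_{z\in D}\mathbf z^{(k)}\mathbf z^{(k)\top}\Big).
$$

So (F1) applies to $v_z$ with $\sigma^2=\kappa_z:=\sum_k(d_k/t)^2\,\mathbf z^{(k)\top}B_k^{-1}\mathbf z^{(k)}\le\kappa$. Taking traces gives $\sum_z\mathbf z^{(k)\top}B_k^{-1}\mathbf z^{(k)}\le6t$, and therefore

$$
\sum_{z\in D}\kappa_z\le6m^2/t=6mt\kappa .
$$

This bound does not depend on $n$.

Now $\xi_z=v_z-\log\mathbb E_ge^{v_z}$, and $0\le\log\mathbb E_ge^{v_z}-\mathbb E_gv_z\le\kappa_z/2$. Hence $\mathbb E_ge^{\lambda\xi_z}\le e^{\lambda^2\kappa_z}$ for $|\lambda|\ge1$.

If $\kappa_z=0$, then $z$ is never exposed. Otherwise take $\lambda=2r\kappa/\kappa_z\ge2r$. The expectation for $z$ in (T2) is at most

$$
\mathbb E_ge^{\lambda(|\xi_z|-4\kappa r)}\le2e^{-4\kappa r^2\cdot\kappa/\kappa_z}\le2\frac{\kappa_z}\kappa e^{-4\kappa r^2},
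$$

where we used $e^{-ax}\le e^{-a}/x$ for $a,x\ge1$. By (5), the left side of (T2) is at most $12m(t/r)m^{-4}\le12/m^2\le1/m$.

**Condition (T3).** Let $h_s(u|D)$ be the supremum of $g(u|D')$ over datasets $D'$ within $s$ insertions and deletions of $D$. This is a ladder, and it is measurable as a supremum of continuous functions.

For $s>t$, put $\theta=t/s$ and $g_s\propto e^{-\theta V_D}$. By (F2), $g(\cdot|D')\le\theta^{-m}g_s(\cdot|D')$. Since $\ell(-1)-\ell(1)=1$, the values of $\theta(V_D-V_{D'})$ lie in an interval of length $m$. So $g_s(\cdot|D')\le e^mg_s(\cdot|D)$, and

$$
h_s\le(es/t)^mg_s\le(2s/t)^{2m}g_s .
$$

**Accuracy.** Let $0<\theta\le1$. Under the density proportional to $e^{-\theta V_D}$, block $k$ has density proportional to $e^{-U}$, where $U=\theta d_k(\psi_k/t+\|\mathbf w\|^2/2)$. By (F2), $\mathbb Ee^{(U-\min U)/2}\le2^{d_k}$, which gives $\|U-\min U\|_{L^2}\le Cd_k$. Since $\min U\le\theta d_k/2$, we get $\|\psi_k\|_{L^2}\le Ct/\theta$.

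Theorem 2 therefore applies with $A=C$. By (3) and Lemma 9, $\alpha_k\le CM_k/(n\epsilon)$. Finally, $\alpha_k\le1$ for every learner. ∎

## Appendix D: Proofs of Proposition 1 and Theorem 6

Fix a set $\mathcal I$ of blocks with $M$ features in total. We claim that every $\epsilon$-private learner has

$$
\max_{k\in\mathcal I}\alpha_k\ge\frac1{64}\min\Big\{1,\frac M{n\epsilon}\Big\}. \tag{13}
$$

Draw $\mathbf v$ uniformly from $\{\pm1\}^M$, and let $p=\min\{1,M/(8n\epsilon)\}$. Every record has label $1$. With probability $p$, its features are $\mathbf v^{(k)}/\sqrt{d_k}$ for all $k\in\mathcal I$ and zero elsewhere. Otherwise all its features are zero.

Let $\mu_0$ be the output law on the all-zero dataset. By group privacy and convexity, the output law given $\mathbf v$ has relative entropy at most $\epsilon np\le M/8$ with respect to $\mu_0$.

Put $X=\sum_{k\in\mathcal I}\sqrt{d_k}\,\bar{\mathbf w}^{(k)\top}\mathbf v^{(k)}$. If the output were drawn from $\mu_0$ independently of $\mathbf v$, Hoeffding's lemma would give $\log\mathbb Ee^{X/2}\le M/8$. The variational formula for relative entropy therefore gives, for the actual output,

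$$
\mathbb EX\le2(M/8+M/8)=M/2. \tag{14}
$$

Since $|\ell'|\ge1/4$ on $[-1,1]$, the excess risk on block $k$ is at least $\frac p4(1-\bar{\mathbf w}^{(k)\top}\mathbf v^{(k)}/\sqrt{d_k})$. Hence $\sum_{k\in\mathcal I}d_k\alpha_k\ge\frac p4(M-\mathbb EX)\ge pM/8$, which proves (13).

For Theorem 6, rank the blocks by increasing $\alpha_k$ and apply (13) to each prefix. For Proposition 1, apply (13) to a single block with budget $\epsilon_k$. The numbers $d_k/(HM_k)$ sum to one, so some $k$ has $\epsilon_k\le\epsilon d_k/(HM_k)$. ∎

## Appendix E: Proofs of Theorem 7 and Corollary 8

**Sufficiency.** For $j\le\Lambda$, add Laplace noise of scale $a_j$. This costs at most $2\Phi\le\epsilon/2$. Answer the remaining counts by Theorem 3(b) with budget $\epsilon/2$. Their errors are at most $Cj/\epsilon$, which is at most $a_j$ when $c$ is small enough.

**Necessity of the first term.** For $j\ge16$, let $N=\min\{n,\lceil j/(16\epsilon)\rceil\}$. Take $N$ copies of a uniform $\mathbf v\in\{\pm1\}^j$, with all other entries zero. Since $\epsilon N\le j/8$, the proof of (14) applies to the signs of the first $j$ answers. At least $j/4$ signs are wrong in expectation, and each wrong sign costs an error of at least $N$. So $a_j\ge N/4$.

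For $j<16$, let $N=\min\{n,\lceil1/\epsilon\rceil\}$, and compare $N$ copies of $+1$ with $N$ copies of $-1$ in the first coordinate. Group privacy gives $a_j\ge a_1\ge N/(1+e^2)$.

In both cases $a_j\ge\min\{n,j/\epsilon\}/144$. Because $a_j\le n/200$, it follows that

$$
a_j\ge j/(144\epsilon). \tag{15}
$$

**Necessity of the second term.** By (15), we may assume that $\Lambda$ exceeds a large constant. Let $h$ be the number of indices with $j\le\Lambda/2$ and $a_j\le\Lambda/\epsilon$. These indices form an initial segment. Every other index has $a_j\ge\Lambda/(288\epsilon)$, so the others contribute at most $288\epsilon$ to the sum. It remains to bound $\sum_{j\le h}1/a_j$.

We first build a mechanism that depends only on the first $h$ counts. This is a finite-sample form of the reduction to oblivious mechanisms of Bhaskara et al. (2012). Given $\mathbf S\in\mathbb Z^h$, proceed as follows.

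1. For each nonzero $\mathbf v\in\{-1,0,1\}^h$, draw an independent integer $N_{\mathbf v}$ with $\Pr[N_{\mathbf v}=i]\propto e^{-\epsilon|i|}$.
2. In a fixed order, list $|N_{\mathbf v}|$ copies of $\operatorname{sign}(N_{\mathbf v})\mathbf v$ for each $\mathbf v$. Then list the fewest signed coordinate vectors that sum to $\mathbf S-\sum_{\mathbf v}N_{\mathbf v}\mathbf v$.
3. Pad the list with zeros, keep its first $n$ records, and shuffle them. Run the given algorithm, with all other coordinates zero, and return the signs $\boldsymbol\sigma\in\{\pm1\}^h$ of the first $h$ answers.

Let $q(\boldsymbol\sigma|\mathbf S)$ be the resulting law. The change $(\mathbf S,N_{\mathbf v})\mapsto(\mathbf S+\mathbf v,N_{\mathbf v}+1)$ inserts or deletes one list entry, so it replaces at most one retained record. It changes the probability of the drawn integers by a factor of at most $e^\epsilon$. Hence

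$$
q(\boldsymbol\sigma|\mathbf S)\le e^{2\epsilon\|\mathbf S-\mathbf S'\|_\infty}q(\boldsymbol\sigma|\mathbf S'). \tag{16}
$$

Put $b_j=160a_j$, which exceeds one by (15), and suppose that $|S_j|\le b_j+1/2$ for all $j\le h$. Since $\mathbb E|N_{\mathbf v}|\le1/\epsilon$, the expected length of the unpadded list is at most

$$
\|\mathbf S\|_1+\frac{(h+1)3^h}\epsilon\le\frac{C\Lambda^2+\Lambda3^{\Lambda/2}}\epsilon\le\frac n{40}.
$$

The last step holds for large $\Lambda$ because $n\epsilon=e^\Lambda-1$. So the dataset has counts $\mathbf S$ with probability at least $39/40$. If also $|S_j|\ge b_j/2$, Markov's inequality shows that $\sigma_j$ is wrong with probability at most $1/40+1/80<1/20$.

Extend $q$ to $\boldsymbol\theta\in\mathbb R^h$ by

$$
\tilde q(\boldsymbol\sigma|\boldsymbol\theta)=\sup_{\mathbf S\in\mathbb Z^h}q(\boldsymbol\sigma|\mathbf S)\,e^{-2\epsilon\|\boldsymbol\theta-\mathbf S\|_\infty}.
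$$

By (16), this is within a factor $e^\epsilon\le e$ of the value of $q$ at a nearest lattice point. It is Lipschitz, with $\|\nabla\tilde q\|_1\le2\epsilon\tilde q$ almost everywhere. The functions $\pi_j=\sum_{\boldsymbol\sigma:\sigma_j=1}\tilde q(\boldsymbol\sigma|\cdot)$ therefore satisfy

$$
\sum_{j\le h}|\partial_j\pi_j|\le2e\epsilon\quad\text{almost everywhere}.
$$

Consider the box $\prod_j[-b_j,b_j]$. On the face $\theta_j=b_j$ we have $\pi_j\ge0.95/e$, and on the opposite face $\pi_j\le e/20$. The gap exceeds $1/5$, so the average of $|\partial_j\pi_j|$ over the box is at least $1/(10b_j)$. Summing gives $\sum_{j\le h}1/(1600a_j)\le2e\epsilon$. This completes the proof of Theorem 7. ∎

**Proof of Corollary 8.** Privacy of additive noise means that the law of $\mathbf Y$ is within a factor $e^\epsilon$ of each of its shifts by a vector in $[-2,2]^d$. This condition does not depend on $n$. Discard the coordinates with infinite expected error, sort the others, and apply Theorem 7 with $a_j=\mathbb E|Y_j|$ and $n$ large enough that $\Lambda\ge d$ and $a_d\le n/200$. ∎
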